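# Limits of rank-based reconstruction of homogeneous depth three circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kayal and Saha reconstruct a random homogeneous depth three circuit

$$f=T_1+\dots+T_s,$$

with each $T_i$ a product of $d$ linear forms in $n$ variables, when $n=\Omega(d^2)$ and $s$ is not too large. They start from a linear map $\mu$ from polynomials to matrices whose rank adds up over the terms. They also suggest that reconstruction may extend to $d=2^{o(n)}$, because lower bounds are known there. For which degrees does such a map exist, and how large must its matrices be?

We prove two unconditional lower bounds in characteristic zero. First, no linear map $\mu$ certifies a top fan-in above $2^{O(n)}$, *however large the degree*. This is optimal for $d\ge n$. The earlier barriers for rank methods, including the cactus barrier, grow with $d$. Second, if the rank of a nonzero $\mu$ adds up over $s$ generic terms, then

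$$\operatorname{rank}\mu(f)\ \ge\ s^{\Omega(\sqrt{\log d/\log n})}/d .$$

Conversely, for large $n$, $d\ge n$ and $s\le 2^{n^{1/7}}$, we construct such a map with matrices of size $d^{O(1+\log s/\log n)}$. So for $s=d$ in this range, a map of polynomial size exists exactly when $d=n^{O(1)}$. The lower bounds apply to linear maps chosen independently of the circuit. They are not lower bounds for arbitrary algorithms.

## 1 Introduction

Many lower bounds for arithmetic circuits come from a matrix that depends linearly on the polynomial and has small rank on each term of a circuit. Kayal and Saha [KS18] showed that such a matrix can also be used to find the terms. For a lower bound, the matrix may be arbitrarily large. An algorithm has to compute with it. We show that this difference is decisive for the circuits studied in [KS18].

**Rank methods.** Let $H_{n,d}$ be the space of forms of degree $d$ in $n$ variables. A *term* is a product of $d$ linear forms. A *measure* is a linear map $\mu$ from $H_{n,d}$ to a space of matrices, and $r(\mu)$ denotes its largest rank on a term. Every homogeneous depth three circuit for $f$ has top fan-in at least $\operatorname{rank}\mu(f)/r(\mu)$. Partial derivatives [NW97] and shifted partials [Kay12] are measures.

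**Reconstruction from a measure.** Following [KS18], call $T_1,\dots,T_s$ *$\mu$-independent* if

$$\operatorname{rank}\mu(T_1+\dots+T_s)=\operatorname{rank}\mu(T_1)+\dots+\operatorname{rank}\mu(T_s).$$

Equivalently, the column space $U$ of $\mu(f)$ is the direct sum of the column spaces $U_i$ of the $\mu(T_i)$. The algorithm of [KS18] computes a basis of $U$ and then finds this decomposition. It uses partial derivatives and assumes $n\ge(3d)^2$. The same direct sum is the starting point of the later algorithms in [GKS20, BGKS22].

A lower bound of $2^{\Omega(n)}$ is known for every $d\ge n$ [KST16]. On this basis, Footnote 10 of [KS18] suggests that efficient non-degenerate reconstruction may be possible up to $d=2^{o(n)}$.

**Previous work on barriers.** Efremenko, Garg, Oliveira and Wigderson [EGOW18] proved a barrier for powers of linear forms. It implies

$$\operatorname{rank}\mu(f)\le (d+1)\binom{n+\lfloor d/2\rfloor}{n}\, r(\mu),$$

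and it was refined in [GMOW19]. The general geometric form of these results is the cactus barrier [Buc26]. It bounds the ratio by the least $g$ such that the spans of length-$g$ subschemes of the smooth locus of the variety of terms are dense in $H_{n,d}$. These subschemes have at most $ndg^2$ parameters, so for fixed $n\ge3$ this bound also grows polynomially with $d$.

Kothari, Moitra and Wein [KMW24] used the method of [EGOW18] to limit decomposition algorithms for tensors of order three that rely on additivity of rank. Reardon-Smith [Rea26] obtained a barrier of $2$ when the simple objects support a projective 2-design. No constant barrier holds for products of linear forms, by [NW97]. None of these results relates the strength of a measure to the size of its matrices.

**Our contribution.** For $d\ge n$ we determine the best top fan-in that a measure can certify: it is $2^{\Theta(n)}$. We then bound from below the rank that a measure needs in order to handle $s$ terms. Finally, we construct measures showing that the resulting threshold on the degree is the correct one.

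### 1.1 The results

**Notations.** The field has characteristic zero, $n,d\ge2$, and logarithms are to base two. We put

$$\theta:=\sqrt{\log n/\log d}.$$

The constant $C$ and all implied constants are absolute. A statement about *generic* terms holds on a nonempty Zariski-open set of coefficients.

**Theorem 1** (A barrier independent of the degree)**.** *For every measure $\mu$ and every $f\in H_{n,d}$,*
$$\operatorname{rank}\mu(f)\le 2^{Cn}\, r(\mu).$$

A count of parameters shows that most forms need top fan-in at least $\binom{n+d-1}{n-1}/(nd)$. For fixed $n$ this is of order $d^{n-2}$, yet rank methods certify only a constant.

**Theorem 2** (Strong measures are large)**.** *For every measure $\mu$ and every $f\in H_{n,d}$, the number $N=\operatorname{rank}\mu(f)$ satisfies*
$$N\le (dN)^{C\theta}\, r(\mu).$$

A generic term has rank $r(\mu)$. So if $\mu\neq0$ and $s$ generic terms are $\mu$-independent, then $s\le2^{Cn}$ and $\dim U\ge s^{1/(C\theta)}/d$. In Appendix A we deduce the version for the random circuits of [KS18].

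**Corollary 1.1.** *Fix a nonzero measure $\mu$. Choose the coefficients of the linear forms in $T_1,\dots,T_s$ independently and uniformly from a finite set $S$. With probability at least $1-2d/|S|$, either the terms are not $\mu$-independent, or*
$$s\le 2^{Cn+1}\qquad\text{and}\qquad \dim U\ge (s/2)^{1/(C\theta)}/d .$$

**Theorem 3** (Measures for large degree)**.** *Let $n$ be sufficiently large and $d\ge n$.*

1. *There are a nonzero measure $\mu$ and a form $f$ with $\operatorname{rank}\mu(f)\ge 2^{\Omega(n)}r(\mu)$.*
2. *For $2\le s\le 2^{n^{1/7}}$ there is a nonzero measure $\mu$, with $d^{O(1+\log s/\log n)}$ rows and columns, for which $s$ generic terms are $\mu$-independent.*

The circuit lower bound in Part 1 is due to [KST16]. We include a short derivation so that the optimality of Theorem 1 can be checked here.

### 1.2 Does a lower bound come with an affordable measure?

Take $s=d$ with $n\le d\le2^{n^{1/7}}$. Measures that make $s$ generic terms independent exist throughout this range. By Theorems 2 and 3, and since $\dim U\ge s$, the least possible value of $\dim U$ lies between

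$$d^{\,\Omega(\sqrt{\log d/\log n})}\qquad\text{and}\qquad d^{\,O(\log d/\log n)}.$$

It is therefore polynomial in the size of the circuit if and only if $d=n^{O(1)}$. The direct sum on which [KS18] relies survives well past $d=\sqrt n$. But for superpolynomial degree, no choice of linear operators gives it polynomial dimension, although the circuits are far smaller than the known lower bound. In particular, this approach cannot reach $d=2^{o(n)}$ in polynomial time.

### 1.3 What is not claimed

Corollary 1.1 limits algorithms that choose a linear $\mu$ without looking at $f$, possibly at random, and that need $\mu$-independence and a basis of $U$. It does not cover nonlinear maps or maps chosen adaptively. Theorem 3 supplies a direct sum and not a reconstruction algorithm. We leave open the quadratic gap between the two exponents above, as well as the case of positive characteristic.

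## 2 Overview of our techniques

Given a measure that is large on some form, we must find a term on which it is fairly large. We cannot do this by writing the form as a short sum of terms, since there are too few parameters. Instead we pass through smaller and smaller sets of polynomials, losing a controlled factor in the rank each time.

**Splitting a polynomial in two.** Suppose a measure on $A\otimes A$ is small on all products $u\otimes v$. After operator scaling, it is close to a sum of two nearly orthogonal parts. Roughly, one part ties $u$ to the rows and $v$ to the columns, and the other does the reverse.

A mild change of the tensor product structure barely moves either part. But exchanging the two factors exchanges the parts. So along a short path of mild changes that performs the exchange, the measure must be fairly large on some product.

**Removing the degree.** The main point is that rotating two variables by $45^\circ$ is mild, with a constant independent of the degree. Two such rotations exchange the variables up to sign. Hence a polynomial in $m$ linear forms can be replaced by a truncated product of two polynomials in $m/2$ linear forms, at a loss of $\operatorname{poly}(m)$. Recursion ends with univariate polynomials, which factor over $\mathbb C$. The losses multiply to $2^{O(n)}$.

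**Using the size of the matrix.** A measure with $N\times N$ matrices takes all its values on a span of at most $N^2$ monomials. In generic coordinates, these monomials have large exponents in only a few variables, and their remaining parts have descriptions of length $O(\log N)$. We split the few variables and the descriptions together. This takes far fewer than $n$ splittings when $N$ is small, and gives Theorem 2.

**Sources of the ideas.** Rank bounds from operator scaling appear in [DGOS18]. Our near-orthogonality estimate is modelled on the operator form of weak monotonicity in [LKH23]. The estimate for a rotation corresponds to the partial transpose of a beam splitter, computed in [CJ20]. Step 1 of Section 5 is related to the cone-closed bases of [FGS18]. Claim 5.2 combines the border Waring decomposition of a monomial [LT10] with a trick from [Kum20]. The measure in Section 6 combines shifts [Kay12, KST16] with projections [GKS20], and Observation 6.1 is the Hilbert function of a star configuration [GHM13].

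## 3 Basic definitions and facts

Maximal ranks on forms and on terms are generic ranks, so they do not change under field extension. A measure is defined over a finitely generated field, which embeds in $\mathbb C$. We may therefore work over $\mathbb C$.

Let $\mathrm{Aff}(e)$ be the set of scalar multiples of products of at most $e$ affine forms. Sums and products of sets are taken elementwise.

**Definition 3.1** (Domination)**.** For subsets $X,X'$ of a vector space, write $X\preceq_L X'$ if every linear map $\mu$ from that space to matrices satisfies
$$\max_{f\in X}\operatorname{rank}\mu(f)\le L\max_{f\in X'}\operatorname{rank}\mu(f).$$

We call $L$ the *loss*. The ambient space does not matter, because linear maps extend.

**Fact 1** (Rules for domination)**.**

1. *Domination is transitive, and the losses multiply. It is preserved by linear maps and by unions on the left.*
2. *If $X_i\preceq_{L_i}X'$ for all $i$, then $\sum_i X_i\preceq_{\sum_i L_i}X'$.*
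3. *In an algebra, $X_1\preceq_{L_1}X_1'$ and $X_2\preceq_{L_2}X_2'$ imply $X_1X_2\preceq_{L_1L_2}X_1'X_2'$.*
4. *In a finite-dimensional space, a set dominates its closure with loss $1$.*

Rule 1 is immediate. Rules 2 and 4 are subadditivity and semicontinuity of rank. For Rule 3, fix one factor at a time. We use these rules without further comment.

**Fact 2** (Operator scaling [Gur04, GGOW20])**.** *Suppose the span of $A_1,\dots,A_p\in\mathbb C^{N\times N}$ contains an invertible matrix. For every $\varepsilon>0$ there are invertible $P,Q$ such that, with $B_i=PA_iQ$, both $\sum B_iB_i^*$ and $\sum B_i^*B_i$ are within $\varepsilon$ of the identity.*

**Fact 3** ([Fla62])**.** *If $B$ has maximal rank in a linear space of complex matrices, then every matrix in the space maps $\ker B$ into $\operatorname{im}B$.*

**Fact 4** (Zeros with multiplicity [DKSS13])**.** *A nonzero polynomial of degree at most $e$ vanishes at a uniform point of $S^m$ with expected multiplicity at most $e/|S|$.*

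**Fact 5** (Generic monomial bases)**.** *Let $\mu$ be a measure with $\dim\mu(H_{n,d})=M$. In suitable coordinates $x_0,\dots,x_{n-1}$ there is a set $\Delta$ of $M$ exponent vectors such that the $\mu(\mathbf x^\alpha)$, $\alpha\in\Delta$, span $\mu(H_{n,d})$. Moreover, $\Delta$ is closed under moving one unit from a coordinate $j$ to a coordinate $i<j$.*

To see this, take a monomial order with $x_{n-1}>\dots>x_0$. By Galligo's theorem, in generic coordinates the leading monomials of $\ker\mu$ are closed under replacing a variable by a larger one [Eis95, Theorems 15.20 and 15.23]. Let $\Delta$ be the complement of this set.

## 4 A barrier independent of the degree: Proof of Theorem 1

**Notations.** Fix $D\ge1$ and put $E=2D$. For polynomials in variables $\mathbf z$, and possibly others, let $\tau$ delete all monomials of $\mathbf z$-degree at least $E$. We regard the image of $\tau$ as an algebra, with truncated multiplication.

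Let $A$ be a vector space with a finite or countable basis, declared orthonormal. Vectors and arrays have finite support, and $\|\cdot\|$ is the Euclidean norm of the entries.

**Definition 4.1** (Mild map)**.** A bijective isometry $V$ of $A\otimes A$ with real entries $V(a',b';a,b)$ is *mild* if, for all arrays $\Phi,\Psi$,

$$\Big|\sum_{a,b,a',b'}V(a',b';a,b)\,\Phi(a,b')\,\Psi(a',b)\Big|\le4\,\|\Phi\|\,\|\Psi\|. \tag{1}$$

In other words, the partial transpose of $V$ has operator norm at most $4$. The identity is mild, and so is the inverse of a mild map.

**Three claims and a corollary.** The claims are proved in Section 7.

**Claim 4.1** (Exchange)**.** *Let $V_1,\dots,V_t$ be mild, let $U_k=V_k\cdots V_1$ with $U_0=I$, and suppose $U_t(u\otimes v)=v\otimes u$ for all $u,v$. Let $W$ be spanned by finitely many basis vectors of $A\otimes A$, and let $\Pi$ be the coordinate projection onto $W$. Then*
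$$W\ \preceq_{O(t^{10})}\ \{\Pi U_k^{-1}(u\otimes v):\ u,v\in A,\ 0\le k\le t\}.$$

Let $m\ge2$ and $h\ge0$ be even. We will take $A=\mathbb C[z_1,\dots,z_{m/2}]\otimes(\mathbb C^4)^{\otimes h/2}$, using the basis $\mathbf z^\alpha/\sqrt{\alpha!}$ for the polynomials. Then $A\otimes A=\mathbb C[z_1,\dots,z_m]\otimes(\mathbb C^4)^{\otimes h}$. We call the factors $\mathbb C^4$ *positions*. They are needed only in Section 5.

**Claim 4.2** (Mild maps)**.** *Let $z=z_i$ and $z'=z_{i+m/2}$. The following maps are mild:*

1. *the substitution $(z,z')\mapsto\big((z+z')/\sqrt2,\ (z'-z)/\sqrt2\big)$;*
2. *the substitution $z\mapsto-z$;*
3. *the exchange of positions $j$ and $j+h/2$.*

**Claim 4.3** (Removing the truncation)**.** *Let $W$ be a set of polynomials of $\mathbf z$-degree at most $D$. Let $X$ be a set of polynomials closed under $\mathbf z\mapsto\zeta\mathbf z$ for $\zeta\ne0$. If $W\preceq_L\tau(X)$, then $W\preceq_{2L}X$.*

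**Corollary 4.1.** *The space $\mathbb C[z_1,\dots,z_m]_{<E}\otimes(\mathbb C^4)^{\otimes h}$ is dominated, with loss $O((m+h)^{10})$, by the elements $\tau(Q_1Q_2)$ of the following kind. Each $Q_i$ is a polynomial in $m/2$ linear forms. The coefficients of $Q_1$ are tensors on an interval of $h/2$ positions, and those of $Q_2$ are tensors on the other positions.*

*Proof.* Two rotations and a sign change exchange $z$ and $z'$. Do this for each pair of variables. Then exchange positions $j$ and $j+h/2$ for $j=1,\dots,h/2$ in order. These $(3m+h)/2$ mild maps exchange the two copies of $A$.

After $j$ exchanges of positions, the first copy holds the original positions $j+1,\dots,j+h/2$. Apply Claim 4.1 with $\Pi=\tau$. □

### 4.1 Step 1: Reduction to univariate factors

Let $K$ be the least power of two with $K\ge n-1$, and work with $z_1,\dots,z_K$. Let $\mathcal S(m)$ be the set of all $\tau(Q)$, where $Q$ is a polynomial in some $m$ linear forms. Corollary 4.1 with $h=0$, followed by a linear substitution, gives

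$$\mathcal S(m)\preceq_{O(m^{10})}\mathcal S(m/2)\cdot\mathcal S(m/2).$$

The recursion uses this $K/m$ times for each $m=2,4,\dots,K$. The logarithm of the total loss is $\sum_m (K/m)\,O(\log m)=O(K)$. Hence

$$\mathbb C[\mathbf z]_{\le D}\ \preceq_{2^{O(K)}}\ \Big\{\tau\Big(\prod_{j=1}^K u_j(\ell_j)\Big)\Big\},$$

where the $u_j$ are univariate polynomials and the $\ell_j$ are linear forms.

### 4.2 Step 2: Controlling the degree

Put $\beta=\lceil E/K\rceil$. Write $u_j=\sum_{b\ge0}u_{j,b}$, where $u_{j,b}$ collects the degrees in $[b\beta,(b+1)\beta)$.

A product $\prod_j u_{j,b_j}(\ell_j)$ survives $\tau$ only if $\beta\sum_j b_j<E$. Then $\sum_j b_j<K$, so at most $4^K$ products survive. Each has degree less than $E+K(\beta-1)\le 2E$ and splits into affine forms. By Claim 4.3, and after setting the surplus variables to zero,

$$\mathbb C[x_1,\dots,x_{n-1}]_{\le D}\ \preceq_{2^{O(n)}}\ \mathrm{Aff}(4D). \tag{2}$$

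This also holds trivially for $D=0$.

### 4.3 Step 3: Covering the space of forms

For $\mathbf c\in\mathbb C^{n-1}$, let $\ell_{\mathbf c}=x_0+\sum_i c_ix_i$.

**Observation 4.1.** *If $D=\lfloor d/4\rfloor$, then $H_{n,d}=\sum_{\mathbf c\in\{0,1,2,3\}^{n-1}}\ell_{\mathbf c}^{\,d-D}H_{n,D}$.*

*Proof.* Suppose a nonzero functional $\varphi$ vanishes on the right side. Then $\mathbf c\mapsto\varphi(\ell_{\mathbf c}^d)$ is a nonzero polynomial of degree at most $d$. All its derivatives of order at most $D$ vanish on the grid. Fact 4 gives $D+1\le d/4$, which is false. □

Homogenize (2) to degree $d$ with respect to $\ell_{\mathbf c}$. The left side becomes $\ell_{\mathbf c}^{\,d-D}H_{n,D}$, and the right side becomes a set of terms. Summing over the $4^{n-1}$ values of $\mathbf c$ proves Theorem 1. □

## 5 Strong measures are large: Proof of Theorem 2

Assume $N\ge1$. Pass to an $N\times N$ submatrix on which $\mu(f)$ is invertible. This does not increase $r(\mu)$, and now $M:=\dim\mu(H_{n,d})\le N^2$.

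Terms span $H_{n,d}$, so $r(\mu)\ge1$. If $\theta>1/200$, the theorem is therefore trivial for $C\ge200$. If $\log d>n^2$, then $d^\theta\ge2^n$ and Theorem 1 applies. So assume $\theta\le1/200$ and $\log d\le n^2$.

**Notations.** Put

$$\lambda=\lceil\theta\log d\rceil,\qquad J=2^\lambda,\qquad\beta=\lfloor d/J^{30}\rfloor,\qquad D=n\beta,\qquad E=2D .$$

Let $K$ be the least power of two with $K\ge1+4\log M/\lambda$.

**Remark 1.** *We have $n^{200}\le J\le d^{2\theta}$ and $\lambda\le n^2$. Also $\log M\le n\log(d+1)\le2n^3$, so $K\le18n^3$ and $4n^2K\le J$. Finally, $\beta\ge\sqrt d\ge n^2$ and $D\le d/2$.*

### 5.1 Step 1: Short descriptions of the monomials

Choose coordinates and $\Delta$ by Fact 5. A change of coordinates preserves the set of terms.

**Observation 5.1.** *Let $\alpha\in\Delta$.*

1. *If $\alpha_i\ge B\ge n^2$, then $i\le2\log M/\log B$.*
2. *If $0=i_0<i_1<\dots<i_p$ and $\alpha_{i_l}\ge1$ for $1\le l\le p$, then $\prod_{l=1}^p(\alpha_{i_l}+1)\le M$ and $\prod_{l=1}^p(i_l-i_{l-1}+1)\le M$.*

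*Proof.* For Part 1, let $i\ge1$ and redistribute the $\alpha_i$ units among coordinates $0,\dots,i$. This gives $\binom{\alpha_i+i}{i}\ge(B/n)^i\ge B^{i/2}$ elements of $\Delta$.

For the first product in Part 2, move any number of units from each $i_l$ to coordinate $0$. For the second, take one unit from each $i_l$ and place it at $0$ or anywhere in $(i_{l-1},i_l]$. In both cases, different choices give different elements of $\Delta$. □

We describe monomials in new variables $y_0,\dots,y_{n-1}$ by words. There are four letters, each consisting of a *kind* (move or multiply) and a bit $b$.

A *state* consists of a pointer $p\in\mathbb Z/n$, the last kind read, and a counter $j\in\{0,\dots,\lambda-1\}$. There are $2n\lambda$ states. A letter is processed as follows.

- If its kind differs from the last kind, reset $j$ to $0$.
- A move letter adds $b2^j$ to $p$. A multiply letter outputs $y_p^{b2^j}$.
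- Record the kind, and increase $j$ by one modulo $\lambda$.

Let $\operatorname{mon}(\sigma,\omega)$ be the product of the outputs when the word $\omega$ is read from state $\sigma$. Fix an initial state $\sigma_0$ with $p=j=0$. Let $Y_h$ be the span of the $\operatorname{mon}(\sigma_0,\omega)$ over words of length $h$. Shorter words can be padded with zero bits, so $Y_h$ increases with $h$.

**Observation 5.2.**

1. *Any state leads to any other by a word of length at most $3\lambda$ with output $1$.*
2. *$Y_h$ is spanned by at most $4^h$ monomials $\mathbf y^\rho$, each with $\prod_i(\rho_i+1)\le2^h$.*
3. *Let $\alpha\in\Delta$ and $\rho\le\alpha$ coordinatewise, with $\rho_0=0$ and all $\rho_i<J$. Then $\mathbf y^\rho\in Y_{\lambda K}$.*

*Proof.* For Part 1, read one zero multiply letter, then $\lambda$ move letters that set the pointer. Finish with between $1$ and $\lambda$ zero letters of the required kind.

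For Part 2, a maximal run of $l$ multiply letters outputs a power of one variable with exponent less than $2^l$. Now use $a+a'+1\le(a+1)(a'+1)$.

For Part 3, go through the support of $\rho$ in order. Write each gap in binary with move letters, and each exponent in binary with multiply letters. All these numbers are less than $2^\lambda$. A positive integer $a$ takes at most $2\log(a+1)$ digits, so by Observation 5.1 the total length is at most $4\log M\le\lambda K$. □

### 5.2 Step 2: Splitting variables and descriptions together

Work with the variables $z_1,\dots,z_K$ and $\mathbf y$. Let $\mathcal T(m)$ be the union of the spaces

$$\tau\big(\mathbb C[\ell_1,\dots,\ell_m]\otimes Y_{\lambda(m+6)}\big)$$

over all linear forms $\ell_1,\dots,\ell_m$ in $\mathbf z$.

**Claim 5.1.** *For even $m\ge2$, the set $\mathcal T(m)$ is dominated by $\mathcal T(m/2)\cdot\mathcal T(m/2)$ with loss $(2nm\lambda)^{O(1)}$.*

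*Proof.* Put $h=\lambda(m+6)$, and identify the basis of $(\mathbb C^4)^{\otimes h}$ with the words of length $h$. Apply Corollary 4.1. Then substitute the $\ell_i$ and apply the linear map $\omega\mapsto\operatorname{mon}(\sigma_0,\omega)$. It remains to examine the image of $Q_1Q_2$.

Write words as $\omega_1\omega_2\omega_3$, where $\omega_2$ occupies the interval belonging to $Q_1$. Let $a_{\omega_2}(\mathbf z)$ and $b_{\omega_1\omega_3}(\mathbf z)$ be the coordinates of $Q_1$ and $Q_2$. Grouping by the states at the two ends of the interval, the image is

$$\sum_{\sigma,\sigma'}\Big(\sum_{\omega_2:\,\sigma\to\sigma'}a_{\omega_2}\operatorname{mon}(\sigma,\omega_2)\Big)\Big(\sum_{\omega_1:\,\sigma_0\to\sigma}\ \sum_{\omega_3}b_{\omega_1\omega_3}\operatorname{mon}(\sigma_0,\omega_1)\operatorname{mon}(\sigma',\omega_3)\Big).$$

By Observation 5.2(1), the $\mathbf y$-monomials in each bracket lie in $Y_{h/2+3\lambda}=Y_{\lambda(m/2+6)}$. There are $(2n\lambda)^2$ summands. □

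**Claim 5.2.** $\mathcal T(1)\preceq_2\mathrm{Aff}(J^{29}E)$.

*Proof.* By Observation 5.2(2), an element of $\mathcal T(1)$ is a sum of at most $J^{14}$ polynomials $u(\ell)\mathbf y^\rho$, with $\deg u<E$ and $\prod_i(\rho_i+1)\le J^7$.

Choose a univariate $v$ of degree at most $E+J^7$ whose $|\rho|$-th derivative is $u$. Then

$$u(\ell)\,\mathbf y^\rho=\partial_{\mathbf c}^{\rho}\,v(\ell+\mathbf c\cdot\mathbf y)\big|_{\mathbf c=0}.$$

This derivative is a limit of finite differences with $\prod_i(\rho_i+1)$ summands. So our element is a limit of sums $\sum_jv_j(\ell_j)$ with at most $J^{21}$ summands, where $\deg v_j\le E+J^7\le J^8E$. Finally,

$$\sum_jv_j(\ell_j)=\lim_{\varepsilon\to0}\frac1\varepsilon\Big(\prod_j\big(1+\varepsilon v_j(\ell_j)\big)-1\Big),$$

and every factor on the right splits into affine forms. □

Iterate Claim 5.1 as in Section 4.1. Since $\lambda\le n^2$, the total loss is $n^{O(K)}$. Apply Claim 5.2 to each of the $K$ factors, and remove the truncation by Claim 4.3. By Remark 1, $KJ^{29}E\le 2nKd/J\le d/(2n)$. We obtain

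$$\mathbb C[z_1,\dots,z_K]_{\le D}\otimes Y_{\lambda K}\ \preceq_{n^{O(K)}}\ \mathrm{Aff}\big(d/(2n)\big). \tag{3}$$

### 5.3 Step 3: Covering $\Delta$

Write each $\alpha\in\Delta$ as $\beta\kappa+\rho$, with $\kappa$ integral and $0\le\rho_i<\beta$. By Observation 5.1, $\kappa_i=0$ for $i>4\log M/\log d$. Also $\kappa_i\le2J^{30}$. So at most $J^{31(1+4\log M/\log d)}$ vectors $\kappa$ occur.

Fix one of them, and let $W_\kappa$ be the span of the corresponding monomials $\mathbf x^\alpha$. For these monomials $|\rho|<D$, and Observation 5.1 gives $\rho_i\le\alpha_i<J$ for $i\ge K$.

Substitute $z_{i+1}\mapsto x_i$ and $y_i\mapsto x_i$, sending any surplus $z$-variables to zero. By Observation 5.2(3), every $\mathbf x^\rho$ lies in the image of the left side of (3).

Since $|\beta\kappa|>d-D\ge d/2$, some index $e$ has $\beta\kappa_e\ge d/(2n)$. Set $x_e=1$. The monomial $\mathbf x^{\beta\kappa}$ now has degree at most $d-d/(2n)$. Multiplying by it gives

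$$W_\kappa|_{x_e=1}\preceq_{n^{O(K)}}\mathrm{Aff}(d).$$

Homogenizing with $x_e$ shows that the terms dominate $W_\kappa$ with the same loss.

The spaces $\mu(W_\kappa)$ together span $\mu(H_{n,d})$. Summing over $\kappa$,

$$\log\frac N{r(\mu)}=O\Big(\lambda+\frac{\lambda\log M}{\log d}+\log n+\frac{\log n\,\log M}{\lambda}\Big)=O\big(\theta\log(dM)\big).$$

As $M\le N^2$, Theorem 2 follows. □

## 6 Measures for large degree: Proof of Theorem 3

**The measure.** Divide the variables into $\mathbf y=(y_1,\dots,y_m)$ and the remaining variables $\mathbf w$. Fix $k<m$ and $\sigma\ge k$. In this section $D=d-k+\sigma$. The columns of $\mu(f)$ are the coefficient vectors of

$$\mathbf y^{\beta}\cdot(\partial_{\mathbf w}^{\alpha}f)\big|_{\mathbf w=0},\qquad|\alpha|=k,\quad|\beta|=\sigma .$$

For a term $T$, write $\bar T=T|_{\mathbf w=0}=\ell_1\cdots\ell_d$ and $\ell_B=\prod_{a\in B}\ell_a$. Let $I_j=I_j(\bar T)$ be the ideal of $\mathbb C[\mathbf y]$ generated by the $\ell_{[d]\setminus A}$ with $|A|=j$, and put $I_{-1}=0$. These ideals increase with $j$. The columns of $\mu(T)$ lie in the degree-$D$ part $I_k(\bar T)_D$.

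**Observation 6.1.** *If every $k+1$ of the $\ell_a$ are linearly independent, then*
$$\dim I_k(\bar T)_D=h:=\sum_{j=0}^k\binom dj\binom{D-d+m-1}{m-1-j}.$$
*Consequently $\dim I_k(\bar T)_D\le h$ for every $T$, and $r(\mu)\le h$.*

*Proof.* For $j\le k$, multiplication by the $\ell_{[d]\setminus A}$ gives a surjection
$$\bigoplus_{|A|=j}\mathbb C[\mathbf y]/(\ell_a:a\in A)\ \longrightarrow\ I_j/I_{j-1}.$$
To see that it is injective, restrict a relation to the subspace where $\ell_a=0$ for all $a\in A$. The ideal $I_{j-1}$ and all other generators of $I_j$ vanish there, while $\ell_{[d]\setminus A}$ does not. Now count dimensions in degree $D$. The last sentence follows by semicontinuity. □

### 6.1 Part 1: An exponential ratio

Take $k=\lfloor n/261\rfloor$, $m=4k+1$ and $D=\lfloor3d/2\rfloor$. There are at least $256^k=4^{m-1}$ monomials of degree $k$ in $\mathbf w$.

Let $f=\sum_{\mathbf c}\mathbf w^{\alpha(\mathbf c)}\ell_{\mathbf c}(\mathbf y)^{d-k}$, using distinct such monomials and the $4^{m-1}$ forms of Observation 4.1. Since $d-k\le D-\lfloor D/4\rfloor$, that observation shows that the columns of $\mu(f)$ span $H_{m,D}$.

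The ratio $h/\dim H_{m,D}$ is the probability that a random $4k$-subset of a set of size $D+4k\le2d$ has at most $k$ elements in a fixed $d$-subset. The expected number is at least $2k$. By Hoeffding's inequality for sampling without replacement [Hoe63], the ratio is at most $e^{-k/2}$. □

### 6.2 Part 2: Independence of generic terms

Choose a prime $p\in[n^{1/6}/4,\,n^{1/6}/2]$, and put

$$k=\lceil\log s/\log p\rceil,\qquad m=5k+2,\qquad q=6k^2p,\qquad\sigma=k\lceil d/q\rceil .$$

For large $n$ we have $2k\le p$. It follows that $m+qmkp\le49k^4p^2\le n\le d$ and $2kp(\sigma+1)\le d$. The matrices have $d^{O(k)}$ rows and columns, as required.

It suffices to find one circuit with $\operatorname{rank}\mu(f)=sh$. Since $r(\mu)\le h$, semicontinuity then shows that generic terms are $\mu$-independent.

**Claim 6.1.** *For generic $\bar T_1,\dots,\bar T_s$, the space $\sum_iI_k(\bar T_i)_D$ has dimension $sh$.*

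*Proof.* One example is enough. Name the $\mathbf y$-variables $u_1,\dots,u_{4k+1},v_0,\dots,v_k$. For $\gamma\in\mathbb N^{4k+1}$ with $|\gamma|=d$, let $\bar T_\gamma$ have $\gamma_e$ factors of the form $u_e+(\text{a generic linear form in }\mathbf v)$, for each $e$. Every $k+1$ factors are independent, so $\dim I_k(\bar T_\gamma)_D=h$.

A nonzero $g$ in this space satisfies $g/\bar T_\gamma=\sum_{|A|=k}g_A/\ell_A$, with the $g_A$ forms of degree $\sigma$. Expand the right side in descending powers of the $u_e$, with coefficients in $\mathbb C[\mathbf v]$. Every exponent vector that occurs has all entries at most $\sigma$, and at most $k$ negative entries.

Lexicographically leading exponents add under multiplication. So the leading $\mathbf u$-exponent of $g$ has its $e$-th entry in $[\gamma_e,\gamma_e+\sigma]$ for all but at most $k$ indices $e$.

Take $s\le p^k$ words $c\in\{0,\dots,p-1\}^{2k}$ of a Reed–Solomon code of dimension $k$ over $\mathbb F_p$. Any two differ in more than $k$ places. For each word, let the first $4k$ entries of $\gamma$ be

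$$(\sigma+1)\,(c_1,\,p-c_1,\,\dots,\,c_{2k},\,p-c_{2k}),$$

and let the last entry bring the total to $d$. Two such vectors differ by more than $\sigma$ in more than $2k$ entries. So nonzero elements of different spaces have different leading exponents, and the sum is direct. □

Now let $\bar T=\ell_1\cdots\ell_d$ have every $m$ of its factors independent. Partition $[d]$ into $q$ classes whose sizes differ by at most one. Each class has at least $m$ elements. Let $G_c$ be the product of the forms in class $c$. Let $\mathcal J(\bar T)$ be the ideal generated by the products $\prod_c\partial^{\alpha_c}G_c$ with $\sum_c|\alpha_c|=k$. By Euler's identity, it also contains those with $\sum_c|\alpha_c|<k$.

**Claim 6.2.** $\mathcal J(\bar T)_D=I_k(\bar T)_D$.

*Proof.* Clearly $I_0\subseteq\mathcal J\subseteq I_k$. We show that $(I_j)_D\subseteq\mathcal J+I_{j-1}$ for $1\le j\le k$.

Fix $A$ with $|A|=j$, and let $\Gamma$ be the union of the classes that meet $A$. Then $m\le|\Gamma|\le\sigma$. Take any $B$ with $A\subseteq B\subseteq\Gamma$ and $|B|=m$, and let $\partial_a$, $a\in B$, be the derivations dual to the basis $\ell_a$, $a\in B$.

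For each $a\in A$, apply $\partial_a$ to the $G_c$ that contains $\ell_a$. The product over all $c$ of the resulting polynomials lies in $\mathcal J$. It equals $\ell_{[d]\setminus A}$ plus a combination of the $\ell_{[d]\setminus A'}$ with $A'\subseteq\Gamma$, $|A'|=j$ and $A'\not\subseteq B$. Multiplication by $\ell_{\Gamma\setminus B}$ sends the latter into $I_{j-1}$.

Thus the ideal $\{g:\ g\,\ell_{[d]\setminus A}\in\mathcal J+I_{j-1}\}$ contains every $\ell_{\Gamma\setminus B}$. It also contains $\ell_a$ for $a\in A$.

Work modulo these $\ell_a$. For $e\le|\Gamma|-m$, the products of $e$ distinct forms from $\Gamma\setminus A$ span all forms of degree $e$. This follows by induction on $e$, since the unused forms still span the linear forms. So the ideal contains all forms of degree at least $|\Gamma|-m$. This includes degree $D-d+j\ge\sigma-k$. □

**Choosing the circuit.** Take generic $\bar T_1,\dots,\bar T_s$, so that both claims apply, and write $\bar T_i=\prod_cG_{ic}$. Label $qmkp$ of the $\mathbf w$-variables as $w_{c,a,e}$, with $c\in[q]$, $a\in[m]$ and $e\in[kp]$.

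Choose $s$ linear forms $t_i$ in $kp$ variables whose $k$-th powers are linearly independent. This is possible because $\binom{kp+k-1}{k}\ge p^k$. Let $\mathbf w^{(i,c)}$ be the vector whose $a$-th entry is $t_i(w_{c,a,1},\dots,w_{c,a,kp})$, and set

$$T_i=\prod_cG_{ic}\big(\mathbf y+\mathbf w^{(i,c)}\big).$$

The part of $f=\sum_i T_i$ of degree $k$ in $\mathbf w$ is

$$\sum_i\ \sum_{\sum_c|\alpha_c|=k}\ \prod_c\frac{\partial^{\alpha_c}G_{ic}(\mathbf y)}{\alpha_c!}\cdot\prod_c\big(\mathbf w^{(i,c)}\big)^{\alpha_c}.$$

The polynomials in $\mathbf w$ that occur here are linearly independent. Different tuples $(\alpha_c)$ have different multidegrees in the blocks $(c,a)$. For a fixed tuple, identifying all blocks gives the independent powers $t_i^k$.

Hence the columns of $\mu(f)$ span $\sum_i\mathcal J(\bar T_i)_D$. By the two claims, this space has dimension $sh$. □

## 7 Proofs of the three claims from Section 4

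### 7.1 Proof of Claim 4.1

Let $\mu$ have maximal rank $N\ge1$ on $W$, and rank at most $r$ on the set in the claim. Pass to an $N\times N$ submatrix that is invertible somewhere on $W$. Define

$$\psi(i,j,a,b)=\mu\big(\Pi(e_a\otimes e_b)\big)_{ij},$$

and write $\psi_{ab}$ for the corresponding $N\times N$ matrices. By Fact 2 we may assume

$$\|\psi\|=1,\qquad\sum_{a,b}\psi_{ab}\psi_{ab}^*\le\frac2NI,\qquad\sum_{a,b}\psi_{ab}^*\psi_{ab}\le\frac2NI. \tag{4}$$

Let $U_k$ act on the indices $(a,b)$. It is real orthogonal, so $U_k\psi$ also satisfies (4). Moreover $\sum_{a,b}u_av_b(U_k\psi)_{ab}=\mu(\Pi U_k^{-1}(u\otimes v))$ has rank at most $r$.

Put $L=10^4t^2$ and $\eta=(r(L+2)/N)^{1/4}$. We show that $\eta>1/L$, which gives $N=O(t^{10})\,r$. Suppose instead that $\eta\le1/L$.

**The two parts.** View an array $\phi$ satisfying (4) as a matrix with rows $(i,a)$ and columns $(j,b)$. Let $Z(\phi)$ be the part of its singular value decomposition with squared singular values above $L/N$. Define $Z'(\phi)$ in the same way, using rows $(i,b)$ and columns $(j,a)$.

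Each part has at most $N/L$ singular values. Also $\langle\phi,Z(\phi)\rangle=\|Z(\phi)\|^2$, and likewise for $Z'$.

**Observation 7.1.** *If $\phi$ satisfies (4) and $V$ is mild, then $|\langle VZ(\phi),Z'(V\phi)\rangle|\le8/L$.*

*Proof.* Let $\chi=V\phi$. There are orthogonal projections $P,P'$ of rank at most $N/L$ with

$$Z(\phi)(i,j,a,b)=\sum_{j_1,b_1}\phi(i,j_1,a,b_1)\,P(j_1,b_1;j,b),$$
$$Z'(\chi)(i,j,a',b')=\sum_{i_2,b_2}P'(i,b';i_2,b_2)\,\chi(i_2,j,a',b_2).$$

For $\omega=(j_1,b_1,i_2,b_2)$, put

$$\Phi_\omega(a,b')=\sum_i\phi(i,j_1,a,b_1)\overline{P'(i,b';i_2,b_2)},\qquad
\Psi_\omega(a',b)=\sum_j\overline{\chi(i_2,j,a',b_2)}\,P(j_1,b_1;j,b).$$

By (4), $\phi$ has squared operator norm at most $2/N$ as a matrix with row index $i$ alone. The same holds for $\chi$ with row index $j$ alone. Since $\|P\|^2,\|P'\|^2\le N/L$, both $\sum_\omega\|\Phi_\omega\|^2$ and $\sum_\omega\|\Psi_\omega\|^2$ are at most $2/L$.

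The inner product equals
$$\sum_\omega\ \sum_{a,b,a',b'} V(a',b';a,b)\,\Phi_\omega(a,b')\,\Psi_\omega(a',b).$$
Apply (1) for each $\omega$, and then Cauchy–Schwarz. □

**Observation 7.2.** *For $\phi=U_k\psi$, we have $\|\phi-Z(\phi)-Z'(\phi)\|^2\le22/L$.*

*Proof.* Write $Z,Z'$ for the two parts. Let the $u_a$ be independent standard complex Gaussians. For any array $\chi$, put $\chi_b(u)=\sum_au_a\chi_{ab}$ and

$$\nu(\chi)^2=\mathbb E\,\max_P\sum_b\|P\chi_b(u)\|^2,\qquad\nu'(\chi)^2=\mathbb E\,\max_Q\sum_b\|\chi_b(u)Q\|^2 .$$

The maxima are over orthogonal projections of rank at most $r$. Both $\nu$ and $\nu'$ are seminorms bounded by $\|\cdot\|$.

For fixed $u$, every matrix in the span of the $\phi_b(u)$ has rank at most $r$. By Fact 3 there are such projections $P,Q$ with $(I-P)\phi_b(u)(I-Q)=0$ for all $b$. Hence $\|\phi_b(u)\|^2\le\|P\phi_b(u)\|^2+\|\phi_b(u)Q\|^2$, and so

$$1\le\nu(\phi)^2+\nu'(\phi)^2. \tag{5}$$

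Let $\chi=\phi-Z$. Let $G$ be the block matrix with blocks $G_{aa'}=\sum_b\chi_{ab}\chi_{a'b}^*$. By the definition of $Z$, we have $0\le G\le(L/N)I$, and $G$ is at most the corresponding matrix for $\phi$. So $\operatorname{tr}G\le1$ and $\sum_aG_{aa}\le(2/N)I$.

Put $S(u)=\sum_b\chi_b(u)\chi_b(u)^*=\sum_{a,a'}u_a\overline{u_{a'}}\,G_{aa'}$. The Gaussian fourth moments give

$$\mathbb E\|S(u)\|^2=\Big\|\sum_aG_{aa}\Big\|^2+\|G\|^2\le\frac{2+L}N .$$

Since $\operatorname{tr}(PS(u))\le\sqrt r\,\|S(u)\|$, we get $\nu(\chi)\le\eta$. Therefore $\nu(\phi)\le\|Z\|+\eta$. Exchanging the indices $i$ and $j$ gives $\nu'(\phi)\le\|Z'\|+\eta$.

Now (5) yields $1\le\|Z\|^2+\|Z'\|^2+6\eta$. By Observation 7.1 with $V=I$,

$$\|\phi-Z-Z'\|^2=1-\|Z\|^2-\|Z'\|^2+2\operatorname{Re}\langle Z,Z'\rangle\le6\eta+\frac{16}L\le\frac{22}L. \qquad\square$$

**Following the path.** Let $Z_k=U_k^{-1}Z(U_k\psi)$ and $Z_k'=U_k^{-1}Z'(U_k\psi)$. The two observations give

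$$\|\psi-Z_k-Z_k'\|^2\le22/L,\qquad|\langle Z_k,Z_l'\rangle|\le8/L\quad\text{for }|k-l|\le1 .$$

The differences $F=Z_k-Z_{k-1}$ and $F'=Z_k'-Z_{k-1}'$ therefore satisfy $\|F+F'\|^2\le88/L$ and $|\langle F,F'\rangle|\le32/L$. Hence $\|F\|^2\le152/L$.

Since $U_t$ exchanges $a$ and $b$, we have $Z_t=Z_0'$. Summing along the path gives $\|Z_0-Z_0'\|^2\le152t^2/L$. It follows that

$$\|Z_0+Z_0'\|^2\le(152t^2+32)/L<0.02 .$$

Then $1=\|\psi\|\le\sqrt{0.02}+\sqrt{22/L}<1$, a contradiction. □

### 7.2 Proof of Claim 4.2

Partial transposition respects tensor products and fixes the identity. So we may ignore the variables and positions that a map does not touch.

For the sign change, (1) holds with constant $1$. For the exchange of two positions, the left side of (1) is $|\operatorname{tr}\Phi\cdot\operatorname{tr}\Psi|\le4\|\Phi\|\|\Psi\|$.

For the rotation, let $h_0,h_1,\dots$ be the real orthonormal Hermite functions on $\mathbb R$. Their generating function gives

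$$\sum_{a,b}h_a(x)h_b(y)\frac{z^a(z')^b}{\sqrt{a!\,b!}}=\pi^{-1/2}\exp\Big(-\frac{x^2+y^2}2+\sqrt2\,(xz+yz')-\frac{z^2+(z')^2}2\Big).$$

This is unchanged when $(x,y)$ and $(z,z')$ are rotated together. Put $\tilde x=(x+y)/\sqrt2$ and $\tilde y=(y-x)/\sqrt2$. Comparing coefficients,

$$h_{a'}(x)h_{b'}(y)=\sum_{a,b}V(a',b';a,b)\,h_a(\tilde x)h_b(\tilde y).$$

Both families of products are orthonormal on $\mathbb R^2$. So $V$ is orthogonal in each total degree, and

$$V(a',b';a,b)=\iint h_{a'}(x)h_{b'}(y)h_a(\tilde x)h_b(\tilde y)\,dx\,dy .$$

Let $\hat\Phi(x,y)=\sum_{a,b}\Phi(a,b)h_a(x)h_b(y)$, and define $\hat\Psi$ likewise. The sum in (1) equals

$$\iint\hat\Phi(\tilde x,y)\,\hat\Psi(x,\tilde y)\,dx\,dy .$$

The maps $(x,y)\mapsto(\tilde x,y)$ and $(x,y)\mapsto(x,\tilde y)$ both have determinant $1/\sqrt2$. By Cauchy–Schwarz, the integral has absolute value at most $\sqrt2\,\|\Phi\|\|\Psi\|$. □

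### 7.3 Proof of Claim 4.3

Let $\mu$ have rank at most $r$ on $X$. Let $f\in W$ have $\operatorname{rank}\mu(f)=N$, and pass to an $N\times N$ submatrix on which $\mu(f)$ is invertible.

For a polynomial $g$, let $M_g(\zeta)=\mu(g(\zeta\mathbf z))$. Let $\mu'(g)$ be the matrix of multiplication by $M_g(\zeta)$ on $(\mathbb C[\zeta]/\zeta^E)^N$. Then $\mu'$ is linear, and $\mu'(g)=\mu'(\tau g)$.

If the nonzero Smith invariants of $M_g$ over $\mathbb C[[\zeta]]$ are $\zeta^{e_1},\dots,\zeta^{e_l}$, then

$$\operatorname{rank}\mu'(g)=\sum_i\max(E-e_i,0).$$

For $g\in X$ we have $l\le r$, because $X$ is closed under scaling of $\mathbf z$. So $\operatorname{rank}\mu'(g)\le Er$.

For $f$, the polynomial $\det M_f$ is nonzero and has degree at most $ND$. So $l=N$ and $\sum_i e_i\le ND$, which gives $\operatorname{rank}\mu'(f)\ge N(E-D)=ND$.

The hypothesis, applied to $\mu'$, gives $ND\le LEr$. Since $E=2D$, this is $N\le2Lr$. □

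## A Random circuits: Proof of Corollary 1.1

Let $r=r(\mu)\ge1$. Choose an $r\times r$ minor of $\mu(T)$ that is not identically zero on terms. It is a polynomial of degree at most $dr$ in the coefficients of the linear forms. At any term $T$, it vanishes with multiplicity at least $r-\operatorname{rank}\mu(T)$. By Fact 4,

$$\mathbb E\sum_{i=1}^s\big(r-\operatorname{rank}\mu(T_i)\big)\le\frac{sdr}{|S|}.$$

By Markov's inequality, $\sum_i\operatorname{rank}\mu(T_i)\ge sr/2$ with probability at least $1-2d/|S|$.

If this holds and the terms are $\mu$-independent, then $N=\dim U\ge sr/2$. Theorems 1 and 2 give

$$\frac s2\le\frac Nr\le\min\big\{2^{Cn},\ (dN)^{C\theta}\big\},$$

and the corollary follows. □
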